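# A Lower Bound and a Nearly Matching Algorithm for Tikhonov Regularized Nonnegative Matrix Factorization with L-Curve Parameters

Claude

*Autonomous unpublished manuscript*

*Abstract*—Tikhonov regularized nonnegative matrix factorization (NMF) can be tuned automatically by asking for a stationary point at which the parameter of every row and column lies at the corner of its L-curve. We prove that deciding whether such a point exists is strongly NP-hard for every fixed slope $\gamma$ of the L-curve rule and every fixed number of factors. This includes one factor, where unregularized NMF is a singular vector computation. Under the exponential time hypothesis, reaching relative tolerance $\epsilon$ on inputs of length $L$ is impossible in time $L^{O((\gamma\epsilon)^{-a})}$ for any $a<1$. This holds even when an exact solution is promised to exist and to be a global minimizer for its own parameters. For one factor we give an algorithm that attains $a=1$, so the exponent is optimal.

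## I. INTRODUCTION

Let $\mathbf A\in\mathbb R_+^{M\times N}$ have no zero row or column. Tikhonov regularized NMF with $R$ factors minimizes

$$J(\mathbf B,\mathbf C)=\tfrac12\|\mathbf A-\mathbf{BC}\|_F^2+\tfrac12\|\sqrt{\boldsymbol\beta}\,\mathbf B\|_F^2+\tfrac12\|\mathbf C\sqrt{\boldsymbol\alpha}\|_F^2 \tag{1}$$

over $\mathbf B\in\mathbb R_+^{M\times R}$ and $\mathbf C\in\mathbb R_+^{R\times N}$. The diagonal matrices $\boldsymbol\beta$ and $\boldsymbol\alpha$ hold one parameter for each row and each column of $\mathbf A$.

When the objective is fixed, modified multiplicative updates have convergence guarantees, both without regularization [2] and with it [3]. Mirzal [1] proposed to determine the $M+N$ parameters during the iteration, using the L-curve rule of Oraintara et al. [4]. Theorem 12 of [1] asserts that, after suitable initialization, the factors approach a Karush-Kuhn-Tucker (KKT) point while all parameters approach their L-corners. It gives no running time. We ask how efficiently any algorithm can reach this target.

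For linear inverse problems the rule goes back to Regińska [5]. Its solvability is studied in [6], and a multi-parameter generalization with fixed point algorithms in [7]. In those works the operator is given. In NMF each factor is the operator for the other, so moving one parameter changes the other L-curves. We know of no earlier complexity bound for this coupled problem.

The known hardness results concern global minimization. NMF is NP-hard when $R$ is part of the input [8], and Vandaele [9] recently proved strong NP-hardness for $R=2$. The case $R=1$ is polynomial, although it becomes NP-hard with entrywise weights [10] or the $\ell_1$ loss [11]. These results do not apply to the target of [1], which keeps the Frobenius loss and asks only for stationarity.

We show that this target is NP-hard already for $R=1$, and we determine the exponent of its cost in that case (theorems 1 and 8). The source of the hardness is that a matrix as simple as a constant plus a multiple of the identity can have exponentially many solutions. Additional rows then remove every solution that does not encode a small vertex cover of a given graph.

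## II. TIKHONOV REGULARIZED NMF AT THE L-CORNERS

Write $\mathfrak a_m,\mathfrak b_m$ for the rows of $\mathbf A,\mathbf B$, and $\mathbf a_n,\mathbf c_n$ for the columns of $\mathbf A,\mathbf C$. The slope satisfies $0<\gamma\le\Gamma$, where $\Gamma$ is an arbitrary fixed number. Unless stated otherwise, constants in $O(\cdot)$ depend only on $\Gamma$.

For fixed $\mathbf C$, let $\mathfrak b(\lambda)\ge\mathbf 0$ minimize $\|\mathfrak a_m-\mathfrak b\mathbf C\|^2+\lambda\|\mathfrak b\|^2$, and put

$$\Psi(\lambda)=\log\|\mathfrak a_m-\mathfrak b(\lambda)\mathbf C\|^2+\gamma\log\|\mathfrak b(\lambda)\|^2 .$$

An L-corner is a point where the logarithmic L-curve has the prescribed tangent and positive curvature, that is, $\Psi'=0$ and $\Psi''>0$. Columns are treated in the same way. The tangency conditions are [1, theorem 10]

$$\beta_m\|\mathfrak b_m\|^2=\gamma\|\mathfrak a_m-\mathfrak b_m\mathbf C\|^2,\qquad \alpha_n\|\mathbf c_n\|^2=\gamma\|\mathbf a_n-\mathbf B\mathbf c_n\|^2. \tag{2}$$

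A *corner point* is a KKT point of eq. 1 whose parameters are positive, satisfy eq. 2, and are all L-corners. An *$\epsilon$-solution*, for $0\le\epsilon\le1$, is a nonnegative $(\mathbf B,\mathbf C,\boldsymbol\beta,\boldsymbol\alpha)$ such that

$$\sum_r\big|b_{mr}(\nabla_{\mathbf B}J)_{mr}\big|+\Big|\beta_m\|\mathfrak b_m\|^2-\gamma\|\mathfrak a_m-\mathfrak b_m\mathbf C\|^2\Big|\le\epsilon\langle\mathfrak a_m,\mathfrak b_m\mathbf C\rangle \tag{3}$$

for every row, and likewise for every column. The first term is the complementary slackness that [1] uses for stopping. Every corner point is a $0$-solution. Eq. 3 asks for neither dual feasibility nor positive curvature, which makes a lower bound for it stronger.

We now eliminate the parameters. Define

$$t=\frac{1+2\gamma}{2+2\gamma},\qquad \kappa=1-\frac1{(1+2\gamma)^2}=\Theta(\gamma),$$

and, for vectors with $\langle\mathbf a,\mathbf w\rangle>0$,

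$$Q(\mathbf a,\mathbf w)=\frac{\|\mathbf w\|^2+\kappa\|\mathbf a\|^2}{2\langle\mathbf a,\mathbf w\rangle}=\frac{z+1/z}{2p},\quad z=\frac{\|\mathbf w\|}{\sqrt\kappa\|\mathbf a\|},\quad p=\frac{\cos\angle(\mathbf a,\mathbf w)}{\sqrt\kappa}. \tag{4}$$

Call $\mathbf Y\ge\mathbf 0$ an *$\epsilon$-fit* of $\mathbf A$ if $Q(\mathbf a,\mathbf w)$ is defined and $|Q-1|\le\epsilon$ whenever $\mathbf a,\mathbf w$ are corresponding rows, or corresponding columns, of $\mathbf A,\mathbf Y$. Since then $Q\le2$, such pairs satisfy

$$\|\mathbf w\|\le4\|\mathbf a\|,\qquad\langle\mathbf a,\mathbf w\rangle\ge\kappa\|\mathbf a\|^2/4. \tag{5}$$

*Lemma 1:*

1) For any $R$, an $\epsilon$-solution gives an $\epsilon$-fit $\mathbf{BC}/t$.
2) If $R=1$ and $\mathbf{BC}/t$ is an $\epsilon/(1+2\gamma)$-fit, then the parameters defined by eq. 2 give an $\epsilon$-solution.
3) For $R=1$, a corner point gives a $0$-fit with $z>1$ in every row and column. Conversely, a rank-one $0$-fit with $z>1$ and $p<\kappa^{-1/2}$ in every row and column gives a corner point.

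*Proof:* Let $\mathbf a=\mathfrak a_m$ and $t\mathbf w=\mathfrak b_m\mathbf C$. Then

$$\sum_r b_{mr}(\nabla_{\mathbf B}J)_{mr}=\beta_m\|\mathfrak b_m\|^2-\langle\mathbf a-t\mathbf w,t\mathbf w\rangle .$$

Hence the left side of eq. 3 is at least $|D|$, where

$$D=\gamma\|\mathbf a-t\mathbf w\|^2-\langle\mathbf a-t\mathbf w,t\mathbf w\rangle=(1+\gamma)t^2\big(\|\mathbf w\|^2-2\langle\mathbf a,\mathbf w\rangle+\kappa\|\mathbf a\|^2\big).$$

It equals $|D|$ when $R=1$ and eq. 2 holds. Eq. 3 therefore forces $\langle\mathbf a,\mathbf w\rangle>0$, and then $D=(1+2\gamma)\langle\mathbf a,t\mathbf w\rangle(Q-1)$. Columns are symmetric, so 1) and 2) follow.

For 3), the factors of a rank-one fit are positive, so both gradients vanish at a $0$-solution. In a row subproblem, $s=\|\mathfrak b(\lambda)\mathbf C\|$ has negative derivative in $\lambda$, and

$$\Psi=\log\big(\|\mathbf a\|^2-2\sqrt\kappa\,p\|\mathbf a\|s+s^2\big)+2\gamma\log s+\text{const}.$$

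With $s=t\sqrt\kappa\|\mathbf a\|z$, the derivative $d\Psi/ds$ is a positive multiple of $z^2-2pz+1$. At a root, the second derivative is positive exactly when $z>1$. Finally, $p<\kappa^{-1/2}$ means that $\mathbf w$ is not parallel to $\mathbf a$, so the residual and the parameter are positive. ∎

## III. AN ALGORITHM FOR ONE FACTOR

Let $\varphi(p)=p+\sqrt{p^2-1}$. By lemma 1, the fit of a rank-one corner point is $\mathbf x\mathbf y^T/s$, where $\|\mathbf x\|=\|\mathbf y\|=s$ and

$$x_m=\sqrt\kappa\|\mathfrak a_m\|\varphi(p_m),\qquad p_m=\frac{\langle\mathfrak a_m,\mathbf y\rangle}{\sqrt\kappa\|\mathfrak a_m\|s}\ge1. \tag{6}$$

The same relations hold for the columns, with $\mathbf x$ and $\mathbf y$ exchanged. In particular $\sqrt\kappa\|\mathbf A\|_F\le s\le2\|\mathbf A\|_F$.

The function $\log\varphi=\operatorname{arccosh}$ is increasing and concave, and $\operatorname{arccosh}(1+\tau)\le\sqrt{2\tau}$. Hence

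$$|\varphi(p')/\varphi(p)-1|\le4\sqrt\tau\qquad\text{if }p,p'\ge1\text{ and }|p-p'|\le\tau\le1. \tag{7}$$

Algorithm 1 enumerates short sequences of perceptron steps [12] and finishes with a linear program. Enumeration followed by linear programming is familiar from approximate Nash equilibria [13]. Here a single round would need order $1/(\gamma\epsilon^2)$ steps. Restarting from eq. 6 after each round reduces the total to order $1/(\gamma\epsilon)$.

---

**Algorithm 1** An algorithm for $R=1$. "Guess" means that all possibilities are tried.

---

Let $\tau=2^{-K}$ be the largest power of two below $c_0\epsilon$, for a small constant $c_0=c_0(\Gamma)$. Set $\hat{\mathbf x}=\mathbf 0$ and $\hat{\mathbf y}=\mathbf 0$.

**for** $k=0,\dots,K$, with $\tau_k=2^{-k}$ and $d_k=\sqrt\kappa\,\tau_k/2$:

1. Guess at most $512/(\kappa\tau_k)$ vectors of the form $\pm d_k\mathfrak a_m^T/\|\mathfrak a_m\|$ and add them to $\hat{\mathbf y}$. Do the same for $\hat{\mathbf x}$ with the columns.
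2. Set $\tilde p_m=\max\{1,\langle\mathfrak a_m,\hat{\mathbf y}\rangle/(\sqrt\kappa\|\mathfrak a_m\|)\}$ and $\tilde x_m=\sqrt\kappa\|\mathfrak a_m\|\varphi(\tilde p_m)$. Obtain $\tilde{\mathbf y}$ from $\hat{\mathbf x}$ in the same way.
3. Set $\hat{\mathbf x}=\tilde{\mathbf x}/\|\tilde{\mathbf x}\|$ and $\hat{\mathbf y}=\tilde{\mathbf y}/\|\tilde{\mathbf y}\|$.

**end for**

Guess $\tilde s$ from a geometric grid of ratio $1+\tau$ covering the range of $s$. Seek $\mathbf x',\mathbf y'$ that satisfy the following inequalities and their column counterparts:

$$\varphi(\max\{1,\tilde p_m-\tau\})\le\frac{x'_m}{\sqrt\kappa\|\mathfrak a_m\|}\le\varphi(\tilde p_m+\tau)\quad\forall m, \tag{8}$$

$$\left|\frac{\langle\mathfrak a_m,\mathbf y'\rangle}{\sqrt\kappa\|\mathfrak a_m\|\tilde s}-\tilde p_m\right|\le4\tau\tilde p_m\quad\forall m, \tag{9}$$

$$\big|2\langle\tilde{\mathbf x},\mathbf x'\rangle-\|\tilde{\mathbf x}\|^2-\tilde s^2\big|\le20\tau\tilde s^2. \tag{10}$$

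If they exist, set $\mathbf Y=(1+\tau)\mathbf x'\mathbf y'^T/\min\{\|\mathbf x'\|,\|\mathbf y'\|\}$. Return a factorization of $t\mathbf Y$ with the parameters of eq. 2.

---

*Theorem 1:* If $\mathbf A$ has a corner point with $R=1$, then algorithm 1 returns an $\epsilon$-solution in which every row and column is on the corner branch $z>1$. Its running time is $L^{O(1/(\gamma\epsilon))}$, where $L$ is the bit length of the input.

*Proof:* We first show that some guess succeeds. Suppose that round $k$ starts with $\|\hat{\mathbf y}-\mathbf y/s\|^2\le128\tau_k$, and likewise for $\hat{\mathbf x}$. This is true for $k=0$.

While some row has $|\langle\mathfrak a_m,\hat{\mathbf y}-\mathbf y/s\rangle|>d_k\|\mathfrak a_m\|$, a step along that row lowers the squared distance by more than $d_k^2$. So within the allowed number of steps no such row remains, and then $|\tilde p_m-p_m|\le\tau_k/2$ for all $m$. By eq. 7, $\|\tilde{\mathbf x}-\mathbf x\|\le4\sqrt{\tau_k}\,s$. After normalization, $\|\hat{\mathbf x}-\mathbf x/s\|^2\le64\tau_k=128\tau_{k+1}$. The other side is symmetric, which completes the induction.

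Take $\tilde s$ with $|s/\tilde s-1|\le\tau$. Then $(\mathbf x,\mathbf y)$ satisfies eq. 8 and 9. It satisfies eq. 10 because

$$2\langle\tilde{\mathbf x},\mathbf x\rangle-\|\tilde{\mathbf x}\|^2=\|\mathbf x\|^2-\|\mathbf x-\tilde{\mathbf x}\|^2 .$$

Now let $(\mathbf x',\mathbf y')$ be feasible for any guess. Eq. 7 and 8 give $\|\mathbf x'-\tilde{\mathbf x}\|^2\le16\tau\|\mathbf x'\|^2$. Eq. 10 then gives $\|\mathbf x'\|=\tilde s(1+O(\tau))$, and likewise for $\mathbf y'$. Row $m$ of $\mathbf Y$ therefore has norm $x'_m(1+O(\tau))$, and this norm exceeds $x'_m$, so $z>1$. By eq. 8 and 9, both $(z+1/z)/2$ and $p$ equal $\tilde p_m(1+O(\tau))$. The same holds for columns. Thus $\mathbf Y$ is an $O(\tau)$-fit, and lemma 1 applies.

There are $\sum_kO(1/(\kappa\tau_k))=O(1/(\gamma\epsilon))$ guessed steps, each with $O(M+N)$ options, and $O(\tau^{-1}\log(2/\kappa))$ values of $\tilde s$. The estimates leave room to compute square roots to relative accuracy $(\kappa\tau/(MN))^{O(1)}$, with the endpoints in eq. 8 rounded outward. Each guess then takes polynomial time, and the output is rational. ∎

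## IV. COMPLEXITY ANALYSIS

We associate a matrix $\mathbf A_G$ with a graph $G$ and establish three properties:

1) every accurate rank-one fit of $\mathbf A_G$ yields a small vertex cover;
2) every small vertex cover yields an exact corner point, which minimizes its own objective globally;
3) both properties extend to $R$ factors.

### A. The matrix $\mathbf A_G$

Fix $\theta\in(0,1/2]$. Throughout, $\eta>0$ is sufficiently small in terms of $\theta$ and $\Gamma$, and $h\in(0,\eta^2]$ is sufficiently small in terms of $\eta$, $\theta$ and $\Gamma$. They are tied to the dimension by

$$\rho:=\kappa\big(1+(N-1)h^2\big)=1-\eta h^2. \tag{11}$$

Thus $N=\Theta(1/(\kappa h^2))$, and in particular $1/N=O(h^2)$. Define

$$\mathbf H=\frac{1-h}{N}\mathbf 1\mathbf 1^T+h\mathbf I .$$

Every row and column of $\mathbf H$ has sum $1$ and squared norm $\rho/(\kappa N)$.

Let $G$ be a simple graph whose vertices lie in $\{1,\dots,N\}$. For each edge $e=\{i,j\}$ define the row

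$$\mathfrak p_e=\frac{1-2g}{N}\mathbf 1^T+g(\mathbf e_i+\mathbf e_j)^T,$$

where $g>0$ is chosen so that

$$\rho':=\kappa N\|\mathfrak p_e\|^2=\kappa\big(1+(2N-4)g^2\big)\in[1+h^2,\,1+2h^2]. \tag{12}$$

Comparing eq. 11 and 12 gives $(g/h)^2=1/2+O(h^2)$, so $\mathfrak p_e$ is positive. The matrix $\mathbf A_G$ consists of $\mathbf H$ followed by the rows $N^{-3}\mathfrak p_e$, of which there are fewer than $N^2$.

For $\mathbf v\in\mathbb R^N$, let $\operatorname{av}(\mathbf v)$ and $\operatorname{Var}(\mathbf v)$ be the mean and variance of its entries, and let $|\mathbf v|=\|\mathbf v\|/\sqrt N$. Products and quotients of vectors are entrywise.

A positive rank-one matrix of the size of $\mathbf A_G$ can be written as

$$\mathbf Y=\frac{\mathbf U\mathbf v^T}{N|\mathbf v|},\qquad\|\mathbf U\|=\|\mathbf v\|,\qquad\mathbf U=(\mathbf u,\mathbf u'), \tag{13}$$

where $\mathbf u\in\mathbb R^N$ and $\mathbf u'$ is indexed by the edges. Its row and column quotients from eq. 4 are

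$$Q_m=\frac{U_m+\kappa N\|\mathfrak a_m\|^2/U_m}{2\sqrt N(\mathbf A_G\mathbf v)_m/\|\mathbf v\|},\qquad Q'_n=\frac{v_n+\kappa N\|\mathbf a_n\|^2/v_n}{2\sqrt N(\mathbf A_G^T\mathbf U)_n/\|\mathbf U\|}. \tag{14}$$

We also use these formulas when $\|\mathbf U\|\ne\|\mathbf v\|$. Write $\mathbf u=\mathbf 1+h\boldsymbol\xi$ and $\mathbf v=\mathbf 1+h\boldsymbol\zeta$, and define

$$E_m(\mathbf u,\mathbf v)=h^{-2}\Big(u_m+\frac\rho{u_m}-\frac{2(\mathbf{Hv})_m}{|\mathbf v|}\Big),$$

$$F_m(\boldsymbol\xi,\boldsymbol\zeta)=\xi_m^2-\eta+\operatorname{Var}(\boldsymbol\zeta)-2\big(\zeta_m-\operatorname{av}(\boldsymbol\zeta)\big).$$

*Lemma 2:* Let $\mathbf U,\mathbf v$ be positive.

1) We have
$$E_m(\mathbf u,\mathbf v)=\frac{\xi_m^2-\eta}{u_m}+\frac{2\operatorname{Var}(\boldsymbol\zeta)}{|\mathbf v|(|\mathbf v|+\operatorname{av}(\mathbf v))}-\frac{2(\zeta_m-\operatorname{av}(\boldsymbol\zeta))}{|\mathbf v|}. \tag{15}$$
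In particular, $E_m=F_m+O(h)$ when all entries of $\boldsymbol\xi,\boldsymbol\zeta$ are $O(1)$.

2) If $\min u_m\ge1/(8\sqrt N)$ and $\max u'_e\le4N^{-5/2}$, then
$$Q'_n=\big(1+O(h^6)\big)\frac{v_n+\rho/v_n}{2(\mathbf{Hu})_n/|\mathbf u|}.$$

3) Suppose that $\boldsymbol\zeta=2\cdot\mathbf 1_S+O(\sqrt\eta)$ entrywise, where $|S|=O(\eta N)$, and put $\pi_e=\mathfrak p_e\mathbf v/|\mathbf v|$. Then $\pi_e=1+O(h^2)$. Moreover, $\pi_e^2>\rho'$ if $e$ meets $S$, and $\pi_e^2\le1+h^2/2$ otherwise.

*Proof:* Eq. 15 follows from the three identities

$$u_m^2-2u_m+\rho=h^2(\xi_m^2-\eta),\qquad |\mathbf v|^2-\operatorname{av}(\mathbf v)^2=h^2\operatorname{Var}(\boldsymbol\zeta),$$

$$(\mathbf{Hv})_m=\operatorname{av}(\mathbf v)+h^2(\zeta_m-\operatorname{av}(\boldsymbol\zeta)).$$

For 2), the edge rows add at most $N^{-3}$ to $\kappa N\|\mathbf a_n\|^2$, at most $4N^{-7/2}$ to $(\mathbf A_G^T\mathbf U)_n$, and at most $16N^{-3}$ to $\|\mathbf U\|^2$. The rows of $\mathbf H$ contribute at least $\rho$, $1/(8\sqrt N)$ and $1/64$ respectively. Each relative change is $O(N^{-3})=O(h^6)$.

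For 3), we have $\operatorname{av}(\boldsymbol\zeta^2)=O(\eta)$. Therefore

$$\pi_e=\frac{\operatorname{av}(\mathbf v)+gh(\zeta_i+\zeta_j-2\operatorname{av}(\boldsymbol\zeta))}{|\mathbf v|}=1+h^2\big(\sqrt2\,|e\cap S|+O(\sqrt\eta)\big).$$

Square this, and use eq. 12 and $2\sqrt2>2$. ∎

### B. From an approximate fit to a vertex cover

*Theorem 2:* If $\mathbf A_G$ has a rank-one $\eta^2h^2$-fit, then $G$ has a vertex cover of size at most $(1+O(\sqrt\eta))\eta N/8$.

*Proof:* Write the fit as in eq. 13. Its row $m$ has norm $U_m/\sqrt N$. Since $\kappa\ge\rho/N$ and $\|\mathfrak p_e\|\le1$, eq. 5 gives $u_m\ge\sqrt{\kappa\rho}/4\ge1/(8\sqrt N)$ and $u'_e\le4N^{-5/2}$. By eq. 14 and lemma 2,

$$u_m+\frac\rho{u_m}=\big(1+O(\eta^2h^2)\big)\frac{2(\mathbf{Hv})_m}{|\mathbf v|}\qquad(m\le N), \tag{16}$$

and the same holds with $\mathbf u$ and $\mathbf v$ exchanged.

*Step 1: the means are close to $1$.* Average eq. 16 over $m$, and use $\operatorname{av}(1/\mathbf u)\ge1/\operatorname{av}(\mathbf u)$ and $\sqrt\rho\ge1-\eta h^2$. This gives

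$$\frac{(\operatorname{av}(\mathbf u)-\sqrt\rho)^2}{\operatorname{av}(\mathbf u)}+2\Big(1-\frac{\operatorname{av}(\mathbf v)}{|\mathbf v|}\Big)\le O(\eta h^2).$$

Both terms are nonnegative. Together with the exchanged inequality, this shows that $\operatorname{av}(\mathbf u)$, $\operatorname{av}(\mathbf v)$, $|\mathbf u|$ and $|\mathbf v|$ all equal $1+O(\sqrt\eta\,h)$. In particular, $\operatorname{av}(\boldsymbol\xi)$ and $\operatorname{av}(\boldsymbol\zeta)$ are $O(\sqrt\eta)$.

*Step 2: $\boldsymbol\xi$ and $\boldsymbol\zeta$ are bounded.* Eq. 16 now gives $u_m+\rho/u_m\le3+6hv_m$ and $v_m+\rho/v_m\le3+6hu_m$. Hence $u_m,v_m\in[1/8,4]$, and both $E_m(\mathbf u,\mathbf v)$ and $E_m(\mathbf v,\mathbf u)$ are $O(\eta^2)$.

The variance term in eq. 15 is nonnegative, so $\xi_m^2=O(1+|\zeta_m|)$ and $\zeta_m^2=O(1+|\xi_m|)$. Thus all entries are $O(1)$. Since $h\le\eta^2$, lemma 2 yields

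$$F_m(\boldsymbol\xi,\boldsymbol\zeta)=O(\eta^2),\qquad F_m(\boldsymbol\zeta,\boldsymbol\xi)=O(\eta^2). \tag{17}$$

*Step 3: every entry is close to $0$ or $2$.* Averaging eq. 17 gives

$$\operatorname{av}(\boldsymbol\xi^2)+\operatorname{Var}(\boldsymbol\zeta)=\eta+O(\eta^2), \tag{18}$$

together with the exchanged relation. Eq. 17 therefore reduces to $\xi_m^2=2\zeta_m+O(\sqrt\eta)$ and $\zeta_m^2=2\xi_m+O(\sqrt\eta)$. Eliminating $\zeta_m$,

$$\xi_m(\xi_m-2)(\xi_m^2+2\xi_m+4)=O(\sqrt\eta).$$

The last factor is at least $3$. So there is a set $S$ such that both $\boldsymbol\xi$ and $\boldsymbol\zeta$ equal $2\cdot\mathbf 1_S+O(\sqrt\eta)$ entrywise.

*Step 4: $S$ is a small cover.* Let $\omega=|S|/N$. Then $\operatorname{av}(\boldsymbol\xi^2)\ge\omega(2-O(\sqrt\eta))^2$, so $\omega=O(\eta)$ by eq. 18. Also

$$\operatorname{Var}(\boldsymbol\zeta)=\frac1{2N^2}\sum_{i,j}(\zeta_i-\zeta_j)^2\ge\omega(1-\omega)(2-O(\sqrt\eta))^2 .$$

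Substituting both bounds in eq. 18 gives $\omega\le(1+O(\sqrt\eta))\eta/8$.

If an edge $e$ missed $S$, the arithmetic-geometric mean inequality and lemma 2 would give

$$Q_e\ge\frac{\sqrt{\rho'}}{\pi_e}\ge\sqrt{\frac{1+h^2}{1+h^2/2}}>1+\eta^2h^2,$$

which contradicts the accuracy of the fit. ∎

### C. From a vertex cover to an exact corner point

*Theorem 3:* Let $S\subseteq\{1,\dots,N\}$ meet every edge of $G$, with $|S|\le(1-\theta)\eta N/8$. Then $\mathbf A_G$ has a rank-one corner point whose fit satisfies $\boldsymbol\zeta=2\cdot\mathbf 1_S+O(\sqrt\eta)$ entrywise.

*Proof:* Let $\omega=|S|/N$.

*Step 1: a solution of the limiting equations.* Put $\boldsymbol\xi^*=\nu\mathbf 1+(2-2\nu)\mathbf 1_S$. The polynomial $\xi^2-2\xi$ takes the same value at $\nu$ and at $2-\nu$. Hence all the equations $F_m(\boldsymbol\xi^*,\boldsymbol\xi^*)=0$ reduce to

$$\nu^2-\eta+4\omega(1-\omega)(1-\nu)^2+4\omega(1-\nu)=0 .$$

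The left side is negative at $\nu=0$ and nonnegative at $\nu=\sqrt\eta$. Choose a root in $(0,\sqrt\eta]$. It satisfies $\nu^2\ge\eta-8\omega\ge\theta\eta$, so $6\omega\le\eta\le\nu/2$ when $\eta\le\theta/4$.

*Step 2: this solution is nondegenerate, uniformly in $N$.* Let $\mathcal L$ be the derivative of $(F(\boldsymbol\xi,\boldsymbol\zeta),F(\boldsymbol\zeta,\boldsymbol\xi))$ at $(\boldsymbol\xi^*,\boldsymbol\xi^*)$. Put

$$\bar\xi=\operatorname{av}(\boldsymbol\xi^*)\in[\nu,\nu+2\omega],\qquad\boldsymbol\psi=(1-\bar\xi)\mathbf 1+\boldsymbol\xi^*.$$

On the sum and the difference of its two arguments, $\mathcal L$ acts as

$$\mathcal L_\pm\mathbf d=2\big[(\boldsymbol\xi^*\mp\mathbf 1)\mathbf d\pm\operatorname{av}(\boldsymbol\psi\mathbf d)\mathbf 1\big].$$

All entries of $\boldsymbol\xi^*\mp\mathbf 1$ have absolute value at least $1/2$. By the Sherman-Morrison formula, $\|\mathcal L_\pm^{-1}\|_\infty=O(1+1/|D_\pm|)$, where $D_\pm=1\pm\operatorname{av}\big(\boldsymbol\psi/(\boldsymbol\xi^*\mp\mathbf 1)\big)$. Direct calculation gives

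$$D_-=\bar\xi\operatorname{av}\Big(\frac{\mathbf 1}{\boldsymbol\xi^*+\mathbf 1}\Big)\ge\frac\nu3,\qquad D_+=2-\frac{(2-\bar\xi)(1-2\omega)}{1-\nu}\le\frac{6\omega-\nu}{1-\nu}\le-\frac\nu2 .$$

Thus $\|\mathcal L^{-1}\|_\infty=O(1/\nu)$.

*Step 3: the exact equations.* Let $(\boldsymbol\xi,\boldsymbol\zeta)=(\boldsymbol\xi^*,\boldsymbol\xi^*)+\boldsymbol\Delta$, with $\|\boldsymbol\Delta\|_\infty\le\sqrt h$. Since $S$ meets every edge, lemma 2 allows us to define

$$u'_e=N^{-3}\Big(\pi_e+\sqrt{\pi_e^2-\rho'}\Big),$$

continuously in $\boldsymbol\Delta$. This makes $Q_e=1$ for every edge.

By lemma 2, and because $F$ is quadratic, the remaining equations $Q_m=Q'_n=1$ are equivalent to

$$\mathcal L\boldsymbol\Delta+\mathbf r(\boldsymbol\Delta)=\mathbf 0,$$

where $\mathbf r$ is continuous and $\|\mathbf r\|_\infty=O(h)$. The continuous map $-\mathcal L^{-1}\mathbf r$ takes values of norm $O(h/\nu)$, which is at most $\sqrt h$ for small $h$. Brouwer's theorem gives a fixed point, and hence a solution.

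*Step 4: the solution is a corner point.* For small $h$ we have $\sqrt h<\nu$, so $u_m,v_n>1$. Also $\kappa N\|\mathbf a_n\|^2=\rho+O(h^6)<1$ and $u'_e>N^{-3}\sqrt{\rho'}$. Thus

$$U_m>\sqrt{\kappa N}\|\mathfrak a_m\|,\qquad v_n>\sqrt{\kappa N}\|\mathbf a_n\|\qquad\forall m,n. \tag{19}$$

Put $\sigma=\mathbf U^T\mathbf A_G\mathbf v/(\|\mathbf U\|\|\mathbf v\|)$. Equate numerator and denominator in eq. 14, multiply by $U_m$ or $v_n$, and sum. This shows that both $\|\mathbf U\|$ and $\|\mathbf v\|$ are roots of

$$X^2-2\sqrt N\sigma X+\kappa N\|\mathbf A_G\|_F^2 .$$

By eq. 19 both exceed the geometric mean of the two roots, so they are equal.

Eq. 13 therefore defines a $0$-fit, with $z>1$ everywhere by eq. 19. Every $z$ is $1+O(h)$, so every $p=(z+1/z)/2$ is $1+O(h^2)<\kappa^{-1/2}$. Lemma 1 completes the proof. ∎

### D. Global optimality of these corner points

*Theorem 4:* With its parameters held fixed, the corner point of theorem 3 minimizes $J$ globally, even among real factors of arbitrary inner dimension.

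*Proof:* Write $t\mathbf Y=\mathbf b\mathbf c^T$, $\mathbf Z=\mathbf A_G-t\mathbf Y$ and $\mathbf T=\boldsymbol\beta^{-1/2}\mathbf Z\boldsymbol\alpha^{-1/2}$. Stationarity reads $\mathbf{Zc}=\boldsymbol\beta\mathbf b$ and $\mathbf Z^T\mathbf b=\boldsymbol\alpha\mathbf c$. So $1$ is a singular value of $\mathbf T$.

Stationarity also shows that $\beta_m/\|\mathbf c\|^2$ and $\alpha_n/\|\mathbf b\|^2$ equal $p/(tz)-1$ for the corresponding row or column. Since $\|\mathbf b\|\|\mathbf c\|=t|\mathbf v|$, we obtain $\sqrt{\beta_m\alpha_n}=(1-t)(1+O(h))$.

Both $\mathbf A_G$ and $\mathbf Y$ are within $O(h)$, in spectral norm, of $\mathbf 1\mathbf 1^T/N$ padded with zero rows. Hence the second singular values of $\mathbf Z$ and $\mathbf T$ are $O(h)$. It follows that $\|\mathbf T\|_2=1$.

The standard trace norm inequality (see [14]) now gives, for all $\mathbf B,\mathbf C$,

$$\langle\mathbf Z,\mathbf{BC}\rangle\le\tfrac12\|\sqrt{\boldsymbol\beta}\,\mathbf B\|_F^2+\tfrac12\|\mathbf C\sqrt{\boldsymbol\alpha}\|_F^2,$$

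with equality at $(\mathbf b,\mathbf c^T)$. Expanding the squared error around $\mathbf b\mathbf c^T$ yields

$$J(\mathbf B,\mathbf C)\ge J(\mathbf b,\mathbf c^T)+\tfrac12\|\mathbf{BC}-\mathbf b\mathbf c^T\|_F^2 .\qquad∎$$

### E. Extension to $R$ factors

Block diagonal repetition is a known way to raise the rank in hardness proofs [15]. An $\epsilon$-solution need not minimize anything, so we use blocks of different scales to force one factor into each block.

*Theorem 5:* Let $0<\epsilon\le1/2$, and let $a_{\min}$ be the least row or column norm of $\mathbf A_G$. Define

$$\mathbf A=\operatorname{diag}(1,\mu,\dots,\mu^{R-1})\otimes\mathbf A_G,\qquad0<\mu\le\frac{c_1\epsilon\kappa^2a_{\min}}{R^2\|\mathbf A_G\|_F},$$

where $c_1$ is a small absolute constant.

1) Under the assumption of theorem 3, $\mathbf A$ has a corner point with $R$ factors that minimizes its own objective globally.
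2) If $\mathbf A$ has an $\epsilon$-solution with $R$ factors, then $\mathbf A_G$ has a rank-one $2\epsilon$-fit.

*Proof:* For 1), take $\mathbf B=\operatorname{diag}(\mu^j)\otimes\mathbf b$ and $\mathbf C=\mathbf I\otimes\mathbf c^T$, with the parameters of eq. 2. In each row or column subproblem, the factors of the other blocks have coefficient zero for every $\lambda$. The KKT conditions and the L-curves thus reduce to those of one block. The matrix $\mathbf T$ becomes $\mathbf I\otimes\mathbf T$, so the proof of theorem 4 applies.

For 2), put $f=\|\mathbf A_G\|_F$. By lemma 1, $\mathbf A$ has an $\epsilon$-fit $\mathbf Y$ that is a sum of $R$ nonnegative terms $\mathbf x\mathbf y^T$. By eq. 5, block row $j$ and block column $j$ of $\mathbf Y$ have Frobenius norm at most $4\mu^jf$, while block $(j,j)$ has norm at least $\kappa\mu^jf/4$.

Write $\mathbf x^{(j)},\mathbf y^{(j)}$ for restrictions to block $j$. For each $j=0,\dots,R-1$, some term therefore satisfies

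$$\|\mathbf x^{(j)}\|\|\mathbf y^{(j)}\|\ge\frac{\kappa\mu^jf}{4R},\qquad\|\mathbf x^{(j)}\|\|\mathbf y\|\le4\mu^jf,\qquad\|\mathbf x\|\|\mathbf y^{(j)}\|\le4\mu^jf .$$

The upper bounds use nonnegativity. Multiplying them and dividing by the lower bound gives

$$\frac{\kappa\mu^jf}{4R}\le\|\mathbf x\|\|\mathbf y\|\le\frac{64R\mu^jf}{\kappa}.$$

These $R$ intervals are disjoint, so each contains the norm of exactly one term.

Keep only the term for $j=0$, and only its block $(0,0)$. Each row and column of $\mathbf Y$ that belongs to block $0$ changes by $O(R\mu f/\kappa)=O(c_1\epsilon\kappa a_{\min})$ in norm. By eq. 4 and 5, the numerator and denominator of its quotient $Q$ change by a relative amount $O(c_1\epsilon)$. The constants here are absolute, so for small $c_1$ the result is a $2\epsilon$-fit. ∎

### F. The lower bound

We use the following form of the quasi-linear PCP theorem.

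*Theorem 6 (Dinur [16], building on Ben-Sasson and Sudan [17]):* There are a rational $\theta\in(0,1/6)$ and a polynomial-time map that turns a 3-CNF formula $\Phi$ with $\ell$ clauses into one with $\ell'$ clauses of three literals each, where $\ell\le\ell'\le\ell(\log\ell)^{O(1)}$. If $\Phi$ is satisfiable, so is the new formula. Otherwise every assignment violates more than $6\theta\ell'$ of its clauses.

Apply Karp's reduction [18]: take one vertex for each literal occurrence, and join occurrences that share a clause or contradict each other. The resulting graph $G$ has $n=3\ell'$ vertices, and its independence number is the largest number of simultaneously satisfiable clauses. So its minimum vertex cover has size $2n/3$ if $\Phi$ is satisfiable, and size more than $(1+3\theta)2n/3$ otherwise.

*Theorem 7:* Fix $R$ and $\Gamma$. There is a rational $c\in(0,1/2)$ with the following property. Given $\Phi$ and a rational $\gamma\in[1/(cn),\Gamma]$, put $\epsilon=c/(\gamma n)$. In polynomial time one can construct a nonnegative integer matrix $\mathbf A$, with entries at most $n^{O(1)}$, such that:

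1) if $\Phi$ is satisfiable, then $\mathbf A$ has a corner point with $R$ factors that minimizes its own objective globally;
2) otherwise $\mathbf A$ has no $\epsilon$-solution with $R$ factors.

*Proof:* Fix a sufficiently small rational $\eta_0$, and then take $c$ sufficiently small. Constants may now depend on $\eta_0$, $\theta$ and $R$. Set

$$N=\left\lceil\frac{16n}{3(1-\theta)\eta_0}\right\rceil .$$

Eq. 11 says that $\eta=(1-\kappa)/h^2-\kappa(N-1)$. We choose $h$ so that $\eta\in[\eta_0,\eta_0+\eta_0^2]$. Then $h^2=\Theta(1/(\gamma n))=O(c)$. So for small $c$, the number $h$ is as small as required, $N$ is large, and $2\epsilon\le\eta^2h^2$.

The admissible values of $h$ form an interval of length $\Omega(h^3)=\Omega(N^{-3/2})$, and so do those of $g$ in eq. 12. Both can therefore be chosen as multiples of $N^{-2}$. Since $\kappa$ and $\epsilon$ are at least inverse polynomial in $n$, the number $\mu$ in theorem 5 can be the reciprocal of a polynomially bounded integer. Take the matrix of that theorem and clear denominators. All our definitions are invariant under this scaling.

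If $\Phi$ is satisfiable, $G$ has a cover of size $2n/3\le(1-\theta)\eta N/8$, and theorem 5 gives 1).

If $\mathbf A$ has an $\epsilon$-solution, theorems 5 and 2 give a cover of size at most

$$\big(1+O(\sqrt\eta)\big)\frac{\eta N}8\le\frac{1+O(\sqrt{\eta_0})}{1-\theta}\cdot\frac{2n}3\le(1+3\theta)\frac{2n}3,$$

where the implied constants depend only on $\Gamma$. Hence $\Phi$ is satisfiable. ∎

*Theorem 8:* Fix $R\ge1$.

1) For every fixed rational $\gamma>0$, deciding whether a matrix has a corner point with $R$ factors is strongly NP-hard.
2) There is a constant $\epsilon_0>0$ such that, when $\gamma\le1$ is part of the input, finding an $\epsilon_0$-solution is NP-hard.
3) Under the exponential time hypothesis (ETH), for no $a<1$ can an $\epsilon$-solution be found in time $L^{O((\gamma\epsilon)^{-a})}$. This remains true with any fixed rational $\gamma>0$, and also with $\epsilon=\epsilon_0$ fixed.

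Statements 2) and 3) hold even under the promise that there is a corner point which minimizes its own objective globally.

*Proof:* Apply theorem 7 with $\gamma$ fixed for 1). Apply it with $\Gamma=1$, $\gamma=1/(cn)$ and $\epsilon_0=c^2$ for 2). A search algorithm decides $\Phi$, because we can run it for its allotted time and test its output against eq. 3.

In both settings $\gamma\epsilon=c/n$ and $L=n^{O(1)}$. The running time in 3) would therefore decide $\Phi$ in time $2^{O(n^a\log n)}\,n^{O(1)}=2^{o(\ell)}$. By the sparsification lemma [19], this contradicts ETH. ∎

## V. DISCUSSION ON THE SCOPE OF THE LOWER BOUND

*The rule can have exponentially many solutions.* Take $\theta=1/2$ and a graph without edges in theorem 3. Every set of at most $\eta N/16$ indices then gives a corner point of $\mathbf H$, and different sets give different products $\mathbf{BC}$. So for every slope and all large $N$, some positive symmetric $N\times N$ matrix with two distinct entries has $2^{\Omega(N)}$ rank-one corner points. By theorem 4, each is globally optimal for its own parameters. This statement needs no complexity assumption.

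*Small changes to the rule do not help.* At a KKT point, $\beta_m\|\mathfrak b_m\|^2\le\langle\mathfrak a_m,\mathfrak b_m\mathbf C\rangle$, and likewise for columns. Hence a KKT point that satisfies eq. 2 with individual slopes $\gamma'$, each with $|\gamma'-\gamma|\le\epsilon\gamma'$, is an $\epsilon$-solution. The same is true if a constant $\delta$ is added to $\|\mathfrak b_m\|^2$ and $\|\mathbf c_n\|^2$ in eq. 2, as in algorithm 3 of [1], provided these squared norms are at least $\delta/\epsilon$. The lower bound covers both variants.

*Small rows are not essential for $R=1$.* Replace each row of $\mathbf H$ in $\mathbf A_G$ by $N^6$ copies multiplied by $N^{-3}$. By eq. 6, the copies receive equal coefficients at any corner point. The quantities $\|\mathbf x\|$, $\mathbf A^T\mathbf x$ and $\|\mathbf a_n\|$ are unchanged, so the corner points of the two matrices correspond. Statement 1) of theorem 8 thus holds for $R=1$ on positive matrices whose row norms agree within a factor $1+o(1)$, as do their column norms.

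*Limitations.* These are worst-case bounds, and we do not claim that the constructed corner points attract any particular iteration. The lower bound holds for every fixed $R$, but the matching algorithm is proved only for $R=1$. We leave open whether the same exponent can be attained for fixed $R\ge2$.

## VI. CONCLUSION

Requiring every regularization parameter to lie at its L-corner makes even stationarity in rank-one NMF NP-hard. Unless P = NP, no change of update rule or initialization can reach the target of [1] in polynomial time on all inputs where it exists. For one factor, tolerance $\epsilon$ can be reached in time $L^{O(1/(\gamma\epsilon))}$, and under ETH the power of $1/(\gamma\epsilon)$ in this exponent cannot be lowered.
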